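\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Top}{\mathrm{Top}}

\title{Graph balancing within $11/6$\\
in every monotone symmetric norm at once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In graph balancing each job is allowed on at most two machines and has the same
size on both. The rounding scheme of Wang and Sitters keeps the largest load
within $11/6$ of its optimum. For the sum of the $k$ largest loads, and for all
norms taken together, the best published guarantee we know of is the factor $2$
inherited from restricted assignment. We give a deterministic polynomial-time
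algorithm that returns \emph{one} schedule within $1.832 < 11/6$ of the optimum
in \emph{every} monotone symmetric norm of the loads. Jobs no larger than a
quarter of the average load may be allowed on any number of machines. The
algorithm repairs a single schedule at a decreasing sequence of targets. It
applies thresholds to fractional shares, as Wang and Sitters do, but a share
above the threshold only permits a move and does not force one. This lets each
repair keep what the earlier ones achieved. For the makespan alone, the known
ratio $7/4$ is not improved.
\end{abstract}

\section{Introduction}

A makespan guarantee says little about any machine but the busiest. The
Wang--Sitters scheme \cite{WS16} fixes a target, calls a job big when it exceeds
half of that target, assigns the big jobs that have a large fractional share,
and rounds the rest by a Shmoys--Tardos slot matching \cite{ST93}. Shavit
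\cite{Sha26a} studies the set of all executions this description permits. He
shows that their makespan ratio has supremum exactly $11/6$ and that no other
share threshold does better. His companion note \cite{Sha26b} shows that choosing
the best matching leaves the constant where it is.

Several of his constructions hold the target in place with a \emph{pin}, a large
job alone on its machine. The pin exposes a second limit of the scheme. Make it
large enough and no other job is big, so the threshold step does nothing for the
rest of the instance, whose loads can then be off by a factor approaching $2$.
The gain from $2$ to $11/6$ is made at one scale only. This note asks whether a
single schedule can make that gain at all scales together, and shows that it can.

\paragraph{Computational status.}
The algorithm is deterministic and runs in polynomial time. On $m$ machines it
solves $O(\log (2m))$ linear programs of polynomial size, and everything else is
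breadth-first search. It is not told which norm will be used to judge its output.

\medskip
In \emph{restricted assignment} each job has a size and a set of allowed
machines. \emph{Graph balancing} is the case in which every such set has at most
two members. For the makespan, Ebenlendr, Kr\v{c}\'al and Sgall \cite{EKS14} give
a $7/4$-approximation for graph balancing, and any ratio below $3/2$ is NP-hard
\cite{AJMOZ11,EKS14}. Azar, Epstein, Richter and Woeginger \cite{AERW04}
introduced \emph{all-norm} approximation. For restricted assignment they find one
schedule within a factor $2$ in every $\ell_p$ norm, and Goel and Meyerson
\cite{GM06} extend this to all monotone symmetric norms. When the norm is fixed
in advance, the bounds known for unrelated machines apply. They are $2$ for the
sum of the $k$ largest loads \cite{CS19}, $2+\varepsilon$ for a general monotone
symmetric norm \cite{IS21}, and a constant below $2$ that depends on $p$ for the
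$\ell_p$ norm \cite{KMPS09}. We know of no published bound below $2$ for graph
balancing that covers all norms, or even the sum of the $k$ largest loads for a
given $k$.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{One schedule is within $1.832$ in every monotone symmetric norm}
(Section~\ref{sec:main}). Theorem~\ref{thm:main} and Corollary~\ref{cor:norms}
prove this for graph balancing, and more generally whenever each job larger than
a quarter of the average load is allowed on at most two machines.

\item \textbf{Any schedule can be repaired without creating a new overload}
(Sections~\ref{sec:guided} and~\ref{sec:plain}). This is the main step.
Proposition~\ref{prop:guided} starts from an arbitrary schedule and a target $T$,
which need not be feasible, and counts every job at size at most $T$. Machines
above $1.83\,T$ only lose jobs, and the others stay at or below $1.83\,T$. The
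overload that remains is bounded in terms of the excess over $T$ that every
schedule must have. The proposition needs the two-machine restriction only for
jobs larger than $0.576\,T$.

\item \textbf{The scheme itself does not have this guarantee}
(Section~\ref{sec:single}). Proposition~\ref{prop:single} gives Wang--Sitters
executions whose ratio on the $k$ largest loads approaches $2$, although they
round the most evenly balanced fractional solution.
\end{enumerate}

\paragraph{Status of the results.}
Every statement is proved below, apart from a classical fact on majorization
quoted in Section~\ref{sec:prelim}. Nothing rests on a computer search. We do not
claim that $1.832$ is best possible. Appendix~\ref{app:check} compares the
quantifiers of the central statements with those of their proofs.

\section{Preliminaries}\label{sec:prelim}

There are $m$ machines and $n \ge 1$ jobs. Job $j$ has a positive rational size
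$p_j$ and a nonempty set of allowed machines. Write $P = \sum_j p_j$, so that the
average load is $P/m$. A \emph{schedule} $\sigma$ puts each job on an allowed
machine, and $L_i(\sigma)$ is the total size on machine $i$. Write
$\Top_k(\sigma)$ for the sum of the $k$ largest loads, and $y^+ = \max\{y,0\}$.

A norm is \emph{symmetric} if permuting coordinates leaves it unchanged, and
\emph{monotone} if it is nondecreasing in each coordinate on nonnegative vectors.
We use the following fact on weak majorization \cite{MOA11}. Let $u$ and $v$ be
nonnegative vectors, and suppose that for every $k$ the $k$ largest entries of
$u$ sum to at most the $k$ largest entries of $v$. Then $u$ is coordinatewise at
most a convex combination of permutations of $v$.

\paragraph{The constants.}
Put $c = 17/100$ and
\[
\theta = 2-c, \qquad h = 1-2c, \qquad \gamma = \frac{2c}{1+2c}, \qquad
s = 1-c-\gamma, \qquad K = \frac{1}{2h-1}.
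\]
Thus $\theta = 1.83$, $h = 0.66$, $\gamma = \tfrac{17}{67}$, $s = 0.5762\ldots$
and $K = \tfrac{25}{8}$. The proofs use the relations
\begin{equation}\label{eq:rel}
\begin{gathered}
\theta - s = 1+\gamma, \qquad h-s = \gamma-c, \qquad
(1-\gamma)(1-h) = \gamma, \qquad (1-\gamma)h = 1-2\gamma, \\
s > 2\gamma > \tfrac12, \qquad 2cK \le K-1 .
\end{gathered}
\end{equation}

\paragraph{Truncated loads and excess.}
For a \emph{target} $T>0$, let $L_i^T(\sigma)$ be the load of machine $i$ when
each size $p_j$ is replaced by $\min\{p_j,T\}$. Define
\[
X_T(\sigma) = \sum_i \bigl(L_i(\sigma)-T\bigr)^+, \qquad
\bar X_T(\sigma) = \sum_i \bigl(L^T_i(\sigma)-T\bigr)^+, \qquad
\Omega_T = \sum_j (p_j-T)^+ .
\]
A machine holding a job larger than $T$ has truncated load at least $T$, and on
any other machine the two loads agree. Hence
\begin{equation}\label{eq:split}
X_T(\sigma) \;=\; \bar X_T(\sigma) + \Omega_T .
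\end{equation}
Call $T$ \emph{admissible} if every job larger than $sT$ is allowed on at most
two machines. In graph balancing every target is admissible.

\paragraph{High machines, and what a repair is.}
Machine $i$ is \emph{$T$-high} in $\sigma$ if $L_i^T(\sigma) > \theta T$. Write
$H_T(\sigma)$ for the set of such machines. A schedule $\sigma'$ is a
\emph{$T$-repair} of $\sigma$ if every machine that is $T$-high in $\sigma'$
holds a subset of the jobs it held in $\sigma$.

\begin{lemma}[repairs compose downward]\label{lem:compose}
If $\sigma'$ is obtained from $\sigma$ by a sequence of repairs, each at a target
at most $T$, then $\sigma'$ is a $T$-repair of $\sigma$.
\end{lemma}

\begin{proof}
The quotient $L_i^T/T$ is a sum of terms $\min\{p_j/T,1\}$, so it is
nonincreasing in $T$. A $T$-high machine is therefore high at every smaller
target. If a machine is $T$-high after one of the repairs, then it holds a subset
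of the jobs it held before that repair, and so it was $T$-high before it as well.
Induct backward along the sequence.
\end{proof}

\section{One schedule is within \texorpdfstring{$11/6$}{11/6} in all the norms}
\label{sec:main}

\begin{theorem}\label{thm:main}
Suppose that every job larger than $P/(4m)$ is allowed on at most two machines.
A deterministic polynomial-time algorithm finds a schedule $\sigma$ such that
\[
\Top_k(\sigma) \;\le\; 1.832\,\Top_k(\tau)
\]
for every schedule $\tau$ and every $k \in \{1,\dots,m\}$.
\end{theorem}

The proof combines two kinds of repair, constructed in the next two sections. The
first is guided by a linear program and bounds how many machines are high.

\begin{proposition}[the guided repair]\label{prop:guided}
Given a schedule $\sigma$ and an admissible target $T$, one can find in
polynomial time a $T$-repair $\sigma'$ of $\sigma$ such that, for every schedule
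$\tau$,
\begin{equation}\label{eq:guided}
\sum_{i \in H_T(\sigma')} \bigl((1-\gamma)L_i^T(\sigma') - T\bigr)
\;\le\; K\,\bar X_T(\tau).
\end{equation}
\end{proposition}

The factor $K$ is affordable for machines a little above $\theta T$, but not for
machines far above it. The second repair deals with those.

\begin{proposition}[the plain repair]\label{prop:plain}
Given a schedule $\sigma$ and an admissible target $T$, put $T' = 2T/\theta$. One
can find in polynomial time a $T'$-repair $\sigma'$ of $\sigma$ such that, for
every schedule $\tau$,
\begin{equation}\label{eq:plain}
\sum_{i \in H_{T'}(\sigma')} \bigl(L_i^T(\sigma') - T\bigr) \;\le\; X_T(\tau).
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The algorithm.} Let $T_0 = 4P/(9m)$. Let $G$ consist of the targets
$1.001^r\,T_0$ for $r = 0,1,2,\dots$, up to the first one that is at least $P$.
There are $O(\log(2m))$ of them, and all are admissible because
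$sT_0 > P/(4m)$. For each $T \in G$ list two tasks: the guided repair for $T$,
with key $T$, and the plain repair for $T$, with key $2T/\theta$. Start from any
schedule and carry out the tasks in nonincreasing order of key. Let $\sigma$ be
the final schedule.

\emph{Both inequalities survive to the end.} Each task is a repair at its key. By
Lemma~\ref{lem:compose}, $\sigma$ is a repair, at that key, of the schedule the
task returned. So afterward the set of machines summed over in \eqref{eq:guided}
or \eqref{eq:plain} can only shrink, and its remaining members can only lose
jobs. All terms of the two sums are nonnegative. For \eqref{eq:guided} this is
because $(1-\gamma)\theta > 1$. For \eqref{eq:plain} it is because a $T'$-high
machine has $L_i > T$, and hence $L_i^T \ge T$. Therefore \eqref{eq:guided} and
\eqref{eq:plain} hold with $\sig' $ replaced by the final schedule $\sigma$, for every $T \in G$.

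\emph{The excess over $\theta T$.} Fix $T \in G$ and a schedule $\tau$. Put
\[
A = \frac{c}{1-2\gamma} < 0.346, \qquad
C = 1-A(1-\gamma) = \frac{49}{66} < 0.743 .
\]
Then $AK + C < 1.825 < \theta$ and $1 + C < \theta$. For every real $y$,
\[
y - \theta T \;=\; A\bigl((1-\gamma)y - T\bigr) + C\,(y-2T),
\]
since both sides have slope $1$ and they agree at $y = 2T$. Apply this to
$y = L_i^T(\sigma)$ and sum over $i \in H_T(\sigma)$. By \eqref{eq:guided} the
first terms sum to at most $AK\bar X_T(\tau)$. A second term is positive only if
$L_i^T(\sigma) > 2T$. Such a machine is $T'$-high, because
$L_i^{T'} \ge L_i^T > 2T = \theta T'$. By \eqref{eq:plain} the second terms
therefore sum to at most $C X_T(\tau)$. Undoing the truncation adds at most
$\Omega_T$ to the total excess. With \eqref{eq:split},
\begin{equation}\label{eq:hinge}
\sum_i \bigl(L_i(\sigma) - \theta T\bigr)^+
\;\le\; (AK+C)\,\bar X_T(\tau) + (1+C)\,\Omega_T
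\;\le\; \theta\, X_T(\tau).
\end{equation}

\emph{The $k$ largest loads.} Let $\lambda$ be the $k$th largest load of $\tau$.
If $\lambda < T_0$, the machines outside the top $k$ of $\tau$ carry at most
$mT_0 = 4P/9$ in total. Then $\Top_k(\tau) \ge 5P/9$, and
$\Top_k(\sigma) \le P \le \tfrac95\Top_k(\tau)$.

Otherwise choose $T \in G$ with $\lambda \le T \le 1.001\lambda$. We have
$X_T(\tau) \le X_\lambda(\tau) = \Top_k(\tau) - k\lambda$, so \eqref{eq:hinge}
gives
\[
\Top_k(\sigma) \;\le\; k\theta T + \sum_i \bigl(L_i(\sigma)-\theta T\bigr)^+
\;\le\; \theta\bigl(kT + X_T(\tau)\bigr)
\;\le\; 1.001\,\theta\,\Top_k(\tau).
\]
Finally, $1.001\,\theta = 1.83183$.
\end{proof}

\begin{corollary}[all norms, and all convex costs]\label{cor:norms}
Under the hypothesis of Theorem~\ref{thm:main}, and in particular in graph
balancing, the schedule $\sigma$ satisfies
\[
\|L(\sigma)\| \le 1.832\,\|L(\tau)\|
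\qquad\text{and}\qquad
\sum_i \varphi\Bigl(\frac{L_i(\sigma)}{1.832}\Bigr)
\le \sum_i \varphi\bigl(L_i(\tau)\bigr)
\]
for every schedule $\tau$, every monotone symmetric norm and every nondecreasing
convex function $\varphi$.
\end{corollary}

\begin{proof}
By the fact quoted in Section~\ref{sec:prelim}, $L(\sigma)/1.832$ is
coordinatewise at most a convex combination of permutations of $L(\tau)$. Both
objectives are monotone, convex and symmetric.
\end{proof}

\section{The guided repair}\label{sec:guided}

This section proves Proposition~\ref{prop:guided}. Normalize $T = 1$ and replace
every size by its truncation, so that $0 < p_j \le 1$ and a machine is high when
its load exceeds $\theta$. A job is \emph{large} if $p_j > h$ and \emph{light}
otherwise. By admissibility, a job with $p_j > s$ has at most two allowed
machines.

\paragraph{The relaxation.}
Let $(x,e)$ be an optimal solution of the following program. It minimizes
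$\sum_i e_i$ over $x, e \ge 0$, with $x_{ij} = 0$ unless $j$ is allowed on $i$,
subject to
\begin{equation}\label{eq:lp}
\sum_i x_{ij} = 1 \ \ \forall j, \qquad
\sum_j p_j x_{ij} \le 1 + e_i \ \ \forall i, \qquad
\sum_{j \text{ large}} x_{ij} \le 1 + K e_i \ \ \forall i .
\end{equation}
Every schedule $\tau$ gives a feasible point, with $e_i$ its excess over $1$ on
machine $i$. Indeed, if $\tau$ puts $b \ge 2$ large jobs on $i$, then
$e_i \ge bh - 1 \ge (b-1)(2h-1)$, so $b \le 1 + Ke_i$. Consequently
\begin{equation}\label{eq:value}
\sum_i e_i \;\le\; \bar X_T(\tau) \qquad\text{for every schedule } \tau .
\end{equation}
The solution $(x,e)$ stays fixed for the rest of the section.

\paragraph{Prices and permissions.}
The \emph{price} of job $j$ at machine $i$ is
\[
\pi_{ij} \;=\;
\begin{cases}
\bigl(p_j x_{ij} - (p_j-s)^+\bigr)^+ & \text{if $j$ is light},\\[2pt]
\min\{\,p_j x_{ij},\ (x_{ij}-\gamma)^+\,\} & \text{if $j$ is large},
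\end{cases}
\]
and its \emph{discount} there is $d_{ij} = p_j x_{ij} - \pi_{ij} \ge 0$. Job $j$
is \emph{welcome} at $i$ if $\pi_{ij} > 0$. For a large job this means
$x_{ij} > \gamma$. Jobs will be moved only to machines where they are welcome,
but they may stay where they are not.

Job $j$ is a \emph{slot job at $i$} if it is large and
$(1-x_{ij})(1-p_j) \le \gamma$. Otherwise it is \emph{loose at $i$}. If the
current schedule has $j$ on $i$, its \emph{exit price} and its \emph{weight} are
\[
a_j = \sum_{i' \ne i} \pi_{i'j}, \qquad
w_j = p_j x_{ij} + a_j = p_j - \sum_{i' \ne i} d_{i'j} .
\]

\begin{lemma}[prices]\label{lem:prices}
The following hold.
\begin{enumerate}
\item[(i)] A light job welcome at $i$ has $d_{ij} \ge p_j - s$. A large job
welcome at $i$ is a slot job at $i$, and has $d_{ij} \ge p_j - (1-\gamma)$.
\item[(ii)] If $j$ is on $i$ and is a slot job there, then
$a_j = (1 - x_{ij} - \gamma)^+$.
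\item[(iii)] If $j$ is on $i$ and is loose there, then either $w_j = p_j$ or
$w_j \ge \max\{s,\ p_j - (\gamma-c)\}$.
\item[(iv)] Every job has $w_j \ge (1-\gamma)p_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A welcome light job has discount exactly $(p_j-s)^+$. A welcome large job has
$(1-x_{ij})(1-p_j) \le (1-\gamma)(1-h) = \gamma$, and
$d_{ij} \ge \gamma - x_{ij}(1-p_j) \ge \gamma - (1-p_j)$.

For the other parts let $j$ be on $i$, and put $f = 1 - x_{ij}$. If $p_j \le s$,
all discounts of $j$ vanish and $w_j = p_j$. Otherwise $j$ has at most one other
machine, and its share there is $f$. (If it has none, then $f = 0$ and the
formulas below remain valid.)

If $s < p_j \le h$, the discount on that machine is at most
$p_j - s \le h - s = \gamma - c$. So $w_j \ge \max\{s,\ p_j - (\gamma-c)\}$, and
$s > 1-2\gamma = (1-\gamma)h \ge (1-\gamma)p_j$.

If $j$ is large, then $a_j = \min\{fp_j, (f-\gamma)^+\}$. When
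$f(1-p_j) \le \gamma$ the minimum is its second entry, which is (ii). Otherwise
it is the first entry and $w_j = p_j$, which completes (iii). Finally,
$p_j - w_j$ equals $fp_j$ when $f \le \gamma$, and equals
$(\gamma - f(1-p_j))^+$ when $f > \gamma$. Both are at most $\gamma p_j$, which
completes (iv).
\end{proof}

\paragraph{Regular machines.}
Let $r_i$ be the largest size of a large job welcome at $i$, or $0$ if there is
none. Let $Y_i$ be the total size of the loose jobs currently on $i$. If $i$
holds at most one slot job, its \emph{reserved load} is
\[
R_i \;=\;
\begin{cases}
Y_i & \text{if $i$ holds no slot job},\\
Y_i + \max\{r_i, p_j\} & \text{if $i$ holds the slot job $j$}.
\end{cases}
\]
Machine $i$ is \emph{regular} if it holds at most one slot job and
$R_i \le \theta$. A regular machine is not high. The purpose of the reservation
is that a regular machine stays regular when it exchanges its slot job for any
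welcome large job.

\paragraph{The network.}
Give each machine two nodes, a \emph{machine node} $i$ and a \emph{slot node}
$i^\circ$. A job on machine $i$ \emph{sits} at $i^\circ$ if it is a slot job
there, and at $i$ otherwise. The current schedule defines two kinds of arcs.
\begin{itemize}
\item For each job $j$, and each other machine at which $j$ is welcome, a
\emph{job arc} runs from the node where $j$ sits to the node where it would sit
on that machine.
\item Each machine has one \emph{slot arc}. It is $i \to i^\circ$ if $i$ holds at
least one slot job, and $i^\circ \to i$ if it holds none.
\end{itemize}
By Lemma~\ref{lem:prices}(i), the arcs of a large job end at slot nodes. The arcs
of a light job join machine nodes. Both nodes of every irregular machine are
\emph{roots}. The \emph{level} of a node is its directed distance from the set of
roots, and the node is \emph{reached} if its level is finite.

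A \emph{push path} is a directed path of reached nodes, with at least one arc,
along which each arc raises the level by one. It starts at a root or at a machine
node, ends at a machine node, and has only slot nodes in its interior. To
\emph{push} along it is to move, all at once, the jobs of its job arcs.

\paragraph{The steps.}
\begin{description}
\item[Step 1.] Solve \eqref{eq:lp}, and start from the given schedule $\sigma$.
\item[Step 2.] Compute the levels. For each regular machine $i$ whose machine
node is reached, take a push path ending at $i$. A final segment of any shortest
path from the roots to $i$ is one.
\item[Step 3.] If pushing along one of these paths leaves its last machine
regular, make that push and return to Step~2. Otherwise output the current
schedule $\sigma'$.
\end{description}

\begin{lemma}[termination]\label{lem:stop}
The procedure makes at most $2mn$ pushes, and $\sigma'$ is a $T$-repair of
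$\sigma$. In $\sigma'$, every regular machine $i$ whose machine node is reached
satisfies one of the following.
\begin{enumerate}
\item[(a)] Some light job $q$ that is welcome at $i$ and is not on $i$ has
$R_i + p_q > \theta$.
\item[(b)] Machine $i$ holds no slot job, and $Y_i + r_i > \theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
No arc of a push path enters a root, so an irregular machine receives no job. A
regular machine other than the last one of the path can only lose a job, or
exchange its slot job for a welcome large job, so it stays regular. The last one
stays regular by Step~3. Thus a machine that is high in $\sigma'$ was irregular
throughout and has only lost jobs. So $\sigma'$ is a $T$-repair.

Next, no push lowers a level. The set of roots does not grow. It is therefore
enough to check that no new arc leads to a node whose old level exceeds that of
its tail. A moved job goes from a node of some level $\ell$ to a node of level
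$\ell+1$. Its new arcs lead to its former node or to heads of its former arcs,
all of old level at most $\ell+1$. A new slot arc either reverses an arc of the
path or joins two former roots. This proves the claim. It follows that the
successive moves of any one job start at strictly increasing finite levels.
There are $2m$ nodes and every push moves a job, so there are at most $2mn$
pushes.

At the end, the push path chosen for $i$ would make $i$ irregular. If its last
arc is a job arc, then the job is light and the path is that single arc, which
gives (a). Otherwise its last arc is $i^\circ \to i$. Then $i$ holds no slot job,
and the push would give it a welcome large job and reserved load $Y_i + r_i$,
which gives (b).
\end{proof}

\paragraph{The balance of a machine.}
From now on everything refers to $\sigma'$. A job is \emph{active} if it sits at
a reached node. The \emph{balance} of machine $i$ is
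\[
B_i \;=\; \sum_{\substack{j \text{ active}\\ j \text{ on } i}} a_j
\;-\; \sum_{\substack{j \text{ active}\\ j \text{ not on } i}} \pi_{ij} .
\]
By the definition of the exit price, each active job contributes zero in total.
Hence $\sum_i B_i = 0$.

\begin{lemma}[balance bound]\label{lem:balance}
Every machine has $B_i \ge -Ke_i$. Every high machine has
$B_i \ge (1-\gamma)L_i^T(\sigma') - 1 - e_i$.
\end{lemma}

\begin{proof}
\emph{(U) The machine node $i$ is not reached.} Then $i$ is regular. An active
job that is not on $i$ and has $\pi_{ij} > 0$ has an arc to $i$ or to $i^\circ$.
If there is no such job, then $B_i \ge 0$. Otherwise all such jobs are large and
$i^\circ$ is reached. The arc $i^\circ \to i$ must then be absent, so $i$ holds a
slot job $j$, and $j$ is active. By the third constraint of \eqref{eq:lp} and
Lemma~\ref{lem:prices}(ii), the sum subtracted in $B_i$ is at most
\[
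\sum_{\substack{j' \text{ large}\\ j' \ne j}} (x_{ij'} - \gamma)^+
\;\le\; \Bigl(\sum_{\substack{j' \text{ large}\\ j' \ne j}} x_{ij'}
 - \gamma\Bigr)^+
\;\le\; (1 + Ke_i - x_{ij} - \gamma)^+
\;\le\; a_j + Ke_i .
\]
Hence $B_i \ge -Ke_i$.

\smallskip
In the remaining cases the machine node $i$ is reached, so every job on $i$ is
active. Let $W$ be the total weight of the jobs on $i$, and let
$D = \sum_{j \text{ not on } i} d_{ij}$. The second constraint of \eqref{eq:lp}
gives
\begin{equation}\label{eq:WD}
B_i \;\ge\; \sum_{j \text{ on } i} (w_j - p_j x_{ij})
- \sum_{j \text{ not on } i} (p_j x_{ij} - d_{ij})
\;\ge\; W + D - 1 - e_i .
\end{equation}
A high machine is irregular, so its machine node is reached. Its bound follows
from \eqref{eq:WD} and Lemma~\ref{lem:prices}(iv). It remains to show that
$W + D \ge 1 - (K-1)e_i$ whenever the machine node is reached.

Suppose that $i$ holds at most one slot job, and that it is irregular or
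satisfies Lemma~\ref{lem:stop}(a). Put $d = 0$ in the first case and $d = d_{iq}$
in the second. Lemma~\ref{lem:prices}(i) gives
\begin{equation}\label{eq:full}
R_i + d \;>\; \theta - s \;=\; 1 + \gamma .
\end{equation}
We now split by the number of slot jobs on $i$.

\smallskip
\emph{(R0) No slot job.} We claim that $Y_i + D > 1 + \gamma - c$. This follows
from \eqref{eq:full} unless $i$ is regular and satisfies Lemma~\ref{lem:stop}(b).
In that case $r_i > 0$. The welcome job of size $r_i$ would be a slot job at $i$,
so it is not on $i$, and its discount is counted in $D$. By
Lemma~\ref{lem:prices}(i),
\[
Y_i + D \;>\; (\theta - r_i) + \bigl(r_i - (1-\gamma)\bigr) \;=\; 1 + \gamma - c,
\]
as claimed. Now use Lemma~\ref{lem:prices}(iii). If at most one job on $i$ has
weight below its size, then $W \ge Y_i - (\gamma-c)$, and $W + D > 1$. If two
jobs do, then $W \ge 2s > 1$.

\smallskip
\emph{(R1) Exactly one slot job $j$.} Put $r = \max\{r_i, p_j\}$. Alternative (b)
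is excluded, so \eqref{eq:full} holds, and it reads $Y_i + d > 1 + \gamma - r$.
By Lemma~\ref{lem:prices}(iii) the loose jobs on $i$ have total weight at least
$\min\{Y_i, s\}$. Therefore
\begin{equation}\label{eq:loose}
(W - w_j) + d \;\ge\; \min\{\,1+\gamma-r,\ s\,\}.
\end{equation}
If $r = p_j$, put $d' = 0$, and note that $w_j \ge (1-\gamma)r \ge r - \gamma$.
If $r > p_j$, the welcome job of size $r$ is not on $i$, since it would be a
second slot job. Let $d' \ge r - (1-\gamma)$ be its discount. In both cases
$w_j \ge (1-\gamma)h = 1-2\gamma$, and so in both cases
\begin{equation}\label{eq:slot}
w_j + d' \;\ge\; \max\{\,r - \gamma,\ 1-2\gamma\,\}.
\end{equation}
When nonzero, $d$ and $d'$ are the discounts of a light job and of a large job,
neither of them on $i$. So $D \ge d + d'$. Adding \eqref{eq:loose} and
\eqref{eq:slot} gives $W + D \ge \min\{1,\ s + 1 - 2\gamma\} = 1$.

\smallskip
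\emph{(R2) At least two slot jobs.} By Lemma~\ref{lem:prices}(ii), and since
$1 - p_j < 2c$, each slot job on $i$ has
\[
w_j \;\ge\; p_j x_{ij} + 1 - x_{ij} - \gamma \;\ge\; 1 - \gamma - 2c\,x_{ij} .
\]
Add this for two of them and apply the third constraint of \eqref{eq:lp}. By
\eqref{eq:rel},
\[
W \;\ge\; 2 - 2\gamma - 2c\,(1 + Ke_i) \;=\; 2s - 2cKe_i
\;\ge\; 1 - (K-1)e_i . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:guided}]
Lemma~\ref{lem:stop} gives the running time and the repair property. Sum
Lemma~\ref{lem:balance} over all machines. Since $K \ge 1$,
\[
0 \;=\; \sum_i B_i \;\ge\;
\sum_{i \in H_T(\sigma')} \bigl((1-\gamma)L_i^T(\sigma') - 1\bigr)
- K\sum_i e_i .
\]
Now \eqref{eq:value} gives \eqref{eq:guided}.
\end{proof}

\section{The plain repair}\label{sec:plain}

\begin{proof}[Proof of Proposition~\ref{prop:plain}]
Normalize $T = 1$, so that $T' = 2/\theta > 1$. A machine is $T'$-high exactly
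when $L_i^{T'} > 2$. Write $q_j = \min\{p_j, T'\}$.

\emph{The procedure.} Use one node per machine, and let the $T'$-high machines be
the roots. Each job gives an arc from its current machine to every other machine
on which it is allowed. Levels are distances from the roots. While some job $j$
has an arc from a finite level $\ell$ to a machine $i$ of level $\ell+1$ with
$L_i^{T'} + q_j \le 2$, move $j$ to $i$ and recompute the levels.

Roots receive nothing and no new root appears, so the result $\sigma'$ is a
$T'$-repair. As in Lemma~\ref{lem:stop}, levels never fall, and each job moves at
most $m$ times.

\emph{The bound.} Let $Q$ be the set of machines reached at the end, and let $J$
be the set of jobs on them. Jobs of $J$ are allowed only on machines of $Q$, so
every schedule $\tau$ puts them all there. With $o_j = (q_j-1)^+$, this gives
\begin{equation}\label{eq:closed}
\sum_{i \in Q} \bigl(L_i^T(\sigma') - 1\bigr) + \sum_{j \in J} o_j
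\;=\; \sum_{j \in J} q_j - |Q|
\;\le\; \sum_{i \in Q} \bigl(L_i(\tau) - 1\bigr) \;\le\; X_T(\tau).
\end{equation}
Call $i \in Q$ \emph{short} if $L_i^T(\sigma') < 1$. A short machine holds no job
of size $1$ or more. So its two truncated loads agree, and it is not a root. It
is entered from the previous level by the arc of a job $j \in J$ that does not
fit. Hence $L_i^T(\sigma') + q_j > 2$, and so $o_j > 1 - L_i^T(\sigma') > 0$.

This job is larger than $1$, so it is allowed on only two machines, and it is
charged by no other short machine. In \eqref{eq:closed} the sum of the $o_j$
therefore covers all the negative terms. Discarding these together, and then the
remaining terms of machines that are not roots, leaves \eqref{eq:plain}.
\end{proof}

\section{At a single target, the ratio can approach two}\label{sec:single}

We use the description of the Wang--Sitters scheme in \cite{Sha26a}. It is run at
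the least target $T$ at which its relaxation is feasible. Its threshold step
applies to jobs larger than $T/2$. Each machine then lays out its remaining
fractions by nonincreasing job size and cuts them into unit slots, and the scheme
may return any matching of these jobs to slots they touch.

\begin{proposition}\label{prop:single}
For every $k \ge 1$ and $\delta \in (0,1)$ there is a graph balancing instance
with an execution of the Wang--Sitters scheme whose $\Top_k$ value is at least
$k(2-\delta)/(k+1)$ times the optimum. The fractional solution it rounds
minimizes every monotone symmetric norm of the fractional loads.
\end{proposition}

\begin{proof}
Take a pin of size $2$ on its own machine, and $k$ disjoint pairs of machines
$\{u,v\}$. Each pair has a job of size $1$ allowed on both machines and a job of
size $1-\delta$ allowed only on $u$. The least feasible target is $2$, and only
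the pin is big.

Give the unit job share $\delta/2$ on $u$. Both machines of the pair then have
fractional load $1 - \delta/2$. The total load of each pair is fixed, so this
solution minimizes every monotone symmetric norm. On $u$ the unit job occupies
$[0,\delta/2)$ and the other job occupies $[\delta/2,\,1+\delta/2)$. Matching them
to slots $1$ and $2$ is valid, and gives $k$ machines of load $2-\delta$. Putting
every unit job on $v$ instead gives a $\Top_k$ value of $k+1$.
\end{proof}

\section{Relation to earlier rounding and local search}\label{sec:relation}

Program \eqref{eq:lp} is the relaxation of \cite{EKS14} with two changes. It has
slack variables, and the cut-off in its third constraint is raised from $1/2$ to
$h$. The second change is what keeps $K$ finite. With cut-off $1/2$, two jobs
just above that size would violate the constraint by a whole unit while causing
almost no excess. The slack variables are needed because the target relevant to
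$\Top_k$ is the $k$th largest load of an optimal schedule, which can be
infeasible as a makespan. Measuring $\Top_k$ through the excess over that load is
a standard device; see \cite{CS19}.

Excluding a machine on which a large job has only a small share is the idea of
Wang and Sitters \cite{WS16}. Schwartz and Yeheskel \cite{SY21} let the threshold
depend on the size of the job, as our prices do. In both papers the threshold
makes an assignment, and the output is built afresh from one fractional solution.
Here the solutions at different targets may disagree completely. They are
compatible because none of them forces a move. Our reservation plays the part of
the first slot of \cite{ST93}.

Moving whole jobs along shortest paths, with distances that never fall, is the
method of Gairing, Monien and Woclaw \cite{GMW07}. The plain repair is an
adaptation of it. Huang and Ott \cite{HO16} use a layered local search for the
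makespan of graph balancing with light hyperedges. Svensson \cite{Sve12} and
Jansen and Rohwedder \cite{JR17,JR19} read a lower bound from the state in which
a local search stops, with the sizes of large jobs rounded down.
Lemma~\ref{lem:balance} is an argument of that kind. What we add is that the
prices, the permitted moves and the reservations all come from one fixed
fractional solution. This is what makes the search both polynomial and usable
from an arbitrary starting schedule.

\section{Summary of results}

\paragraph{Proved.}
In graph balancing, one schedule found in deterministic polynomial time is within
$1.832 < 11/6$ of the optimum in every monotone symmetric norm
(Theorem~\ref{thm:main} and Corollary~\ref{cor:norms}). The same holds if jobs of
size at most a quarter of the average load are allowed on more machines. The
Wang--Sitters scheme has executions whose ratio on the $k$ largest loads
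approaches $2$ (Proposition~\ref{prop:single}).

\paragraph{Not settled here.}
The makespan is one of the norms, so no polynomial-time ratio below $3/2$ is
possible unless $\mathrm P = \mathrm{NP}$. We do not determine whether the ratio
$7/4$ of \cite{EKS14} can be reached for all norms together. Our proof also does
not cover general restricted assignment. There a large job may have a share below
$\gamma$ on each of many machines, and so be welcome at none.

\appendix

\section{Restatement checks}\label{app:check}

\subsection*{Theorem~\ref{thm:main}}
The schedule is chosen before $k$ and $\tau$. The proof respects this order: the
targets and the tasks depend only on the instance, and $k$ and $\tau$ serve only
to select a target in the analysis. The hypothesis on allowed machines is used to
make every target in $G$ admissible.

\subsection*{Propositions~\ref{prop:guided} and~\ref{prop:plain}}
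Both are asserted for every starting schedule, and neither assumes that a
schedule of makespan $T$ exists. In the guided repair a machine may start with
several large jobs, with jobs that are not welcome on it, or with no room for its
reservation. The four cases of Lemma~\ref{lem:balance} cover all of these. The
inequalities hold for every $\tau$ at once, since $\tau$ enters only through
\eqref{eq:value} and \eqref{eq:closed}. Admissibility is used in
Lemma~\ref{lem:prices}(ii)--(iv) and in the charging of short machines.

\begin{thebibliography}{99}

\bibitem{AJMOZ11}
Y.~Asahiro, J.~Jansson, E.~Miyano, H.~Ono and K.~Zenmyo.
Approximation algorithms for the graph orientation minimizing the maximum
weighted outdegree. \emph{J. Comb. Optim.} 22, 2011.

\bibitem{AERW04}
Y.~Azar, L.~Epstein, Y.~Richter and G.~J. Woeginger.
All-norm approximation algorithms. \emph{J. Algorithms} 52, 2004.

\bibitem{CS19}
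D.~Chakrabarty and C.~Swamy.
Approximation algorithms for minimum norm and ordered optimization problems.
\emph{STOC}, 2019. arXiv:1811.05022.

\bibitem{EKS14}
T.~Ebenlendr, M.~Kr\v{c}\'al and J.~Sgall.
Graph balancing: a special case of scheduling unrelated parallel machines.
\emph{Algorithmica} 68, 2014.

\bibitem{GMW07}
M.~Gairing, B.~Monien and A.~Woclaw.
A faster combinatorial approximation algorithm for scheduling unrelated parallel
machines. \emph{Theoret. Comput. Sci.} 380, 2007.

\bibitem{GM06}
A.~Goel and A.~Meyerson.
Simultaneous optimization via approximate majorization for concave profits or
convex costs. \emph{Algorithmica} 44, 2006.

\bibitem{HO16}
C.-C. Huang and S.~Ott.
A combinatorial approximation algorithm for graph balancing with light hyper
edges. \emph{ESA}, 2016.

\bibitem{IS21}
S.~Ibrahimpur and C.~Swamy.
Minimum-norm load balancing is (almost) as easy as minimizing makespan.
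\emph{ICALP}, 2021.

\bibitem{JR17}
K.~Jansen and L.~Rohwedder.
On the configuration-LP of the restricted assignment problem.
\emph{SODA}, 2017. arXiv:1611.01934.

\bibitem{JR19}
K.~Jansen and L.~Rohwedder.
Local search breaks 1.75 for graph balancing. \emph{ICALP}, 2019.

\bibitem{KMPS09}
V.~S.~A. Kumar, M.~V. Marathe, S.~Parthasarathy and A.~Srinivasan.
A unified approach to scheduling on unrelated parallel machines.
\emph{J. ACM} 56, 2009.

\bibitem{MOA11}
A.~W. Marshall, I.~Olkin and B.~C. Arnold.
\emph{Inequalities: Theory of Majorization and Its Applications}.
Second edition, Springer, 2011.

\bibitem{SY21}
R.~Schwartz and R.~Yeheskel.
Graph balancing with orientation costs. arXiv:2106.05939.

\bibitem{Sha26a}
A.~Y. Shavit.
The $11/6$ supremum of the Wang--Sitters rounding scheme for graph balancing.
arXiv:2609.03890, 2026.

\bibitem{Sha26b}
A.~Y. Shavit.
Minimum-makespan completion and vertex selection leave the Wang--Sitters constant
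at $11/6$. arXiv:2609.10004, 2026.

\bibitem{ST93}
D.~B. Shmoys and \'E.~Tardos.
An approximation algorithm for the generalized assignment problem.
\emph{Math. Program.} 62, 1993.

\bibitem{Sve12}
O.~Svensson.
Santa Claus schedules jobs on unrelated machines.
\emph{SIAM J. Comput.} 41, 2012. arXiv:1011.1168.

\bibitem{WS16}
C.~Wang and R.~Sitters.
On some special cases of the restricted assignment problem.
\emph{Inform. Process. Lett.} 116, 2016.

\end{thebibliography}

\end{document}
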